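\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cp}{\mathrm{Cap}}
\newcommand{\relu}{\mathrm{Relu}}
\newcommand{\one}{\mathbf{1}}

\title{The Optimal Depth of Transformers for\\ Learnable Out-of-Distribution Detection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An out-of-distribution (OOD) detector is trained on in-distribution (ID) data only and must reject inputs from other distributions. For transformers and disjoint ID and OOD supports, Zhou et al.\ tied learnability to finiteness of the input set and proposed two sufficient model configurations. We determine the required depth for \emph{every} configuration. Given any embedding dimension, number of heads, key size, value size and feed-forward width, an explicit formula gives, up to constant factors, the least depth at which OOD detection is learnable on all position-encoded sets of $n$ sequences. The lower bound holds once $n$ exceeds a constant multiple of the sequence length. The formula has four regimes, of orders $n$, $n^{1/2}$, $n^{1/3}$ and $\log n$. With two blocks and all five widths equal to $w$, the threshold is $w=\Theta(n^{1/3})$. Above the threshold we give a convergence rate, with no ordering condition on the loss and no assumption on the distances between inputs. Below it, a constant excess risk remains at every sample size.
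\end{abstract}

\section{Introduction}

A deployed classifier meets inputs from classes that it never saw in training. OOD detection asks it to reject these inputs and to keep classifying the others correctly. Transformers are a common backbone for this task, so it is natural to ask how large a transformer must be before the task can be learned at all.

We work in the framework of \citet{fang22,fang24}. There is an input set $\X$ and a label set $\Y=\{1,\dots,K+1\}$, where $K+1$ means rejection. The risk $\cL^\alpha_D$ gives weight $\alpha$ to the OOD part of a domain $D$. The separate space $\mathcal D^s_{XY}$ consists of all domains whose ID and OOD supports are disjoint.

\begin{definition}[\citet{fang22}, strong learnability]
OOD detection is \emph{learnable} in $\mathcal D^s_{XY}$ for a hypothesis space $\mathcal G$ if there are an algorithm $\mathbf A$ with values in $\mathcal G$ and a sequence $\epsilon(N)\downarrow0$ such that
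\begin{equation}\label{eq:learn}
\mathbb E_{S\sim D_{X_IY_I}^N}\Big[\cL_D^\alpha(\mathbf A(S))-\inf_{g\in\mathcal G}\cL_D^\alpha(g)\Big]\le\epsilon(N)
\qquad\text{for all }D\in\mathcal D^s_{XY},\ \alpha\in[0,1].
\end{equation}
\end{definition}

A transformer on sequences of $\tau$ tokens in $\R^{\hat d_0}$ is described by its depth $l$ and its budget $m=(\hat d,h,m_h,m_V,r)$. The entries of $m$ are the embedding dimension, number of heads, key size, value size and feed-forward width. The main theorem of \citet{zhou} states the following.

\begin{theorem}[\citet{zhou}, Theorem 3.2, informal]\label{thm:zhou}
Suppose that rejecting an ID point costs at least as much as giving it a wrong ID label. Then OOD detection is learnable in $\mathcal D^s_{XY}$ for transformers if and only if $\X$ is finite. For finite $\X$ one can take
\begin{enumerate}
\item[(a)] $m=(\hat d_0,2,1,1,4)$ and $l=\mathcal O(\tau\delta^{-\hat d_0\tau})$ for some $\delta>0$, or
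\item[(b)] $l=2$ and $m=(K+1)\cdot(2w,1,1,w,2w)$ with $w=\tau(2\tau\hat d_0+1)$.
\end{enumerate}
\end{theorem}

In (a), $\delta$ is the mesh of the grid in the approximation theorem of \citet{yun20}. The grid has to separate the points of $\X$, so this depth is not bounded by any function of $n=|\X|$. The size in (b) does not depend on $n$, and we show that no such size can serve all finite $\X$. This leaves the following question.

\begin{center}
\parbox{0.85\textwidth}{\emph{For an arbitrary budget $m$, what depth is necessary and sufficient for OOD detection to be learnable on every input set of size $n$? What error remains when the model is smaller?}}
\end{center}

Our \textbf{main contributions} are the following.
\textbf{(1)} We determine this depth up to constant factors for every budget (Theorem~\ref{thm:main}). For the budget in (a) it is $\Theta(n/\hat d_0+\sqrt n)$. Even the smallest budget $(1,1,1,1,1)$ suffices, at depth $\Theta(n)$. The ordering condition on the loss is not needed.
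\textbf{(2)} For two blocks, we show that the correct size in (b) is $w=\Theta(\sqrt n)$ for fixed $K$. For the budget $(w,w,w,w,w)$ the threshold drops to $w=\Theta(n^{1/3})$ (Theorem~\ref{thm:two}).
\textbf{(3)} For every depth and budget we give a lower bound on the excess risk that holds at all sample sizes (Theorem~\ref{thm:floor}).

\section{Notations and preliminaries}

\paragraph{Notations.}
We write $n$ for the size of the input set, $N$ for the sample size and $\one[\cdot]$ for an indicator. The loss $\ell:\Y\times\Y\to[0,\infty)$ vanishes exactly on the diagonal. Its least and greatest off-diagonal values are $\ell_{\min}$ and $\ell_{\max}$. A domain $D$ has an ID distribution $D_{X_IY_I}$ on $\X\times\{1,\dots,K\}$ and an OOD distribution $D_{X_O}$ on $\X$. Its risks are
\[
\cL^0_D(g)=\mathbb E_{D_{X_IY_I}}\ell(g(\mathbf x),y),\qquad
\cL^1_D(g)=\mathbb E_{D_{X_O}}\ell(g(\mathbf x),K+1),\qquad
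\cL^\alpha_D=(1-\alpha)\cL^0_D+\alpha\cL^1_D.
\]
Inputs are matrices in $\R^{\hat d_0\times\tau}$ with $\tau\ge2$, and their columns are called tokens. As in \citet{zhou}, inputs already carry a position encoding. We use only the following property.

\begin{definition}[Position-encoded set]
A set $\X$ is \emph{position-encoded} if the tokens within each $\mathbf x\in\X$ are distinct and different elements of $\X$ have different sets of tokens.
\end{definition}

This holds whenever the position of a token can be read from its value. Remark~\ref{rem:pos} shows that some assumption of this kind is needed.

\paragraph{The transformer hypothesis space.}
We use the architecture of \citet{zhou}. The input layer is a token-wise affine map $F(\mathbf x)=W_0\mathbf x+\mathbf b_0\one^\top\in\R^{\hat d\times\tau}$. A block is $\mathrm{FF}\circ\mathrm{Att}$, where
\begin{align*}
\mathrm{Att}(\mathbf h)&=\mathbf h+\sum_{i=1}^hW_O^iW_V^i\mathbf h\,\sigma\big[(W_K^i\mathbf h)^\top W_Q^i\mathbf h\big],\\
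\mathrm{FF}(\mathbf h)&=\mathbf h+W_2\,\relu(W_1\mathbf h+\mathbf b_1\one^\top)+\mathbf b_2\one^\top .
\end{align*}
Here $\sigma$ is the column-wise softmax. The matrices $W_K^i,W_Q^i$ have $m_h$ rows, $W_V^i$ has $m_V$ rows, and $W_1$ has $r$ rows. All entries of the budget are positive integers, and all weights are real numbers.

\begin{definition}[Classifier]
The logits of a final hidden state $\mathbf h$ are $f^k=W_{4,k}(W_{3,k}\mathbf h)^\top+b_{4,k}$ for $k\in\Y$, with $W_{3,k}\in\R^{1\times\hat d}$ and $W_{4,k}\in\R^{1\times\tau}$. The \emph{maximum-value} classifier returns $\arg\max_kf^k$, with ties going to the smallest index. The \emph{score-based} classifier returns $K+1$ if $E(f)<\lambda$, and $\arg\max_kf^k$ otherwise. We set $\kappa=2$ for the first classifier and $\kappa=K+1$ for the second.
\end{definition}

The inner readout bias of \citet{zhou} has been absorbed into $b_{4,k}$. We make two assumptions on the fixed pair $(E,\lambda)$. First, there is a $T_0>0$ such that $E(f)\ge\lambda$ whenever some $f^k$ with $k\le K$ is at least $T_0$ and exceeds all other logits by at least $T_0$. Second, the set $\{E\ge\lambda\}$ is definable in the real field with exponentiation. The maximum softmax score with $\lambda<1$ and the energy score with any $\lambda$ satisfy both.

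\begin{definition}[Hypothesis space]
Fix one of the two classifiers. The space $\cH^{(l,m)}$ consists of the maps $\X\to\Y$ computed by $F$, then $l$ blocks of budget $m$, then the classifier. We put $\cH=\bigcup_{l,m}\cH^{(l,m)}$.
\end{definition}

Unused weights can be set to zero, so $\cH^{(l,m)}$ grows with $l$ and with each entry of $m$.

\section{Theoretical results}

\subsection{Conditions for learning in the separate space}

For a budget $m$, put
\[
u=r+hm_V,\qquad \mu=m_h+m_V,\qquad W=\hat d\,\big(r+h\min\{\hat d,\mu\}\big).
\]
Apart from its bias, a block writes into at most $u$ directions of $\R^{\hat d}$. Up to a constant factor, $W$ is the number of weights in a block once $m_h$ and $m_V$ are capped at $\hat d$.

\begin{definition}[Effective width, capacity and critical depth]
Let
\[
d^*(l,m)=\min\{\hat d,\ lu,\ r(h+1)^l\},\qquad
\cp(l,m)=l\,d^*\big(r+h\min\{d^*,\mu\}\big),
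\]
where $d^*=d^*(l,m)$, and let
\begin{equation}\label{eq:Lambda}
\Lambda(n,m)=1+\frac nW+\left(\frac{n}{u(r+h\mu)}\right)^{1/2}+\left(\frac{n}{hu^2}\right)^{1/3}+\max\Big\{0,\ \log_{h+1}\frac n{r^2}\Big\}.
\end{equation}
\end{definition}

The capacity counts the weights of a transformer of embedding dimension $d^*$, up to a constant factor. The critical depth $\Lambda$ is, up to a constant factor, the least $l$ with $\cp(l,m)\ge n$ (Lemma~\ref{lem:arith}). The main step is to show that a constant fraction of the capacity can be used on every input set.

\begin{lemma}\label{lem:key}
If $\X$ is position-encoded and $|\X|\le\cp(l,m)$, then $\cH^{(468l,m)}$ contains every map $\X\to\Y$.
\end{lemma}

The proof compresses each sequence into a number $s$ held by a single token. An attention head can then multiply a low-rank linear map by the exponential of a low-rank quadratic form. We write the labels as a piecewise polynomial in $e^s$. Its coefficients are stored in the feed-forward, value or query--key matrices, whichever offer the most room.

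\begin{theorem}[Necessary and sufficient depth for every budget]\label{thm:main}
Let $m$ be any budget and let $n\ge1$.
\begin{enumerate}
\item[(i)] If $l\ge1000\,\Lambda(n,m)$, then on every position-encoded $\X$ with $|\X|\le n$, OOD detection is learnable in $\mathcal D^s_{XY}$ for $\cH^{(l,m)}$, with
\[
\epsilon(N)=2\ell_{\max}\sqrt{(K+1)n/N}.
\]
\item[(ii)] If $n\ge12\kappa\tau$ and $l\le\Lambda(n,m)/(5000\kappa)$, then on some position-encoded $\X$ with $|\X|\le n$ it is not learnable for $\cH^{(l,m)}$. On this set, \eqref{eq:learn} forces $\epsilon(N)\ge\ell_{\min}/4$ for all $N$.
\item[(iii)] If $\X$ is infinite, it is not learnable for $\cH$ or for any $\cH^{(l,m)}$.
\end{enumerate}
\end{theorem}

For the maximum-value classifier, the depths in (i) and (ii) differ by an absolute constant factor, independent of $n$, $m$, $K$, $\tau$ and $\hat d_0$. For the score-based classifier the factor is $\mathcal O(K)$. Part (iii) is included to complete the statement; results of this kind are due to \citet{fang22} and \citet{garov}.

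Table~\ref{tab} shows that each of the four nonconstant terms of \eqref{eq:Lambda} can dominate. It also shows that keys and values play different roles. With one head, one hidden unit and a large embedding, enlarging the key size lowers the depth from $n^{1/2}$ to $n^{1/3}$. Enlarging the value size lowers it to $\log n$.

\begin{table}[ht]
\centering
\caption{The optimal depth for several budgets, up to constant factors.}\label{tab}
\begin{tabular}{ll}
\toprule
Budget $(\hat d,h,m_h,m_V,r)$ & Depth\\
\midrule
$(1,1,1,1,1)$ & $n$\\
$(\hat d_0,2,1,1,4)$, as in Theorem~\ref{thm:zhou}(a) & $n/\hat d_0+n^{1/2}$\\
$(n,1,1,1,1)$ & $n^{1/2}$\\
$(n,1,n,1,1)$ & $n^{1/3}$\\
$(n,1,1,n,1)$ & $\log n$\\
any budget with $\hat d\le r+h$ & $1+n/W$\\
\bottomrule
\end{tabular}
\end{table}

In the last row $d^*=\hat d$ at every depth, so $\cp(l,m)=lW$. Beyond a constant depth, the largest $n$ that such a model can always handle is therefore at least proportional to its number of block weights. This holds even when almost all of those weights lie in the attention layers.

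Theorem~\ref{thm:main}(i) loses a constant factor in depth. The next theorem treats depth exactly two.

\begin{theorem}[Two blocks]\label{thm:two}
Let $R,G,Q$ be positive integers with $RGQ\ge n$, and suppose that
\[
\hat d\ge R+G+7,\qquad h\ge\max\{2,Q\},\qquad m_V\ge R,\qquad r\ge\max\{2R+2,\,2G\}.
\]
Then the conclusion of Theorem~\ref{thm:main}(i) holds for $\cH^{(2,m)}$. Consequently, for fixed $K$ and $n\ge12\kappa\tau$, the least $w$ that gives learnability for $\cH^{(2,m)}$ on all position-encoded sets of size at most $n$ is
\[
\Theta(n^{1/3})\ \text{ for }m=(w,w,w,w,w),\qquad
\Theta(n^{1/2})\ \text{ for }m=(K+1)\cdot(2w,1,1,w,2w).
\]
\end{theorem}

\subsection{Extent of learnability below the threshold}

\begin{theorem}\label{thm:floor}
Let $P=\kappa\,(41\,\cp(l,m)+\tau)$ and let $\nu$ be a positive integer. There are a position-encoded set $\X$ of size $2\nu$ and a domain $D\in\mathcal D^s_{XY}$ such that, for every algorithm $\mathbf A$ with values in $\cH^{(l,m)}$ and every $N$,
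\[
\max_{\alpha\in\{0,1\}}\mathbb E\Big[\cL^\alpha_D(\mathbf A(S))-\inf_{g\in\cH^{(l,m)}}\cL^\alpha_D(g)\Big]\ \ge\ \frac{\ell_{\min}}2\Big(1-\frac P\nu\Big).
\]
This also holds for randomized algorithms.
\end{theorem}

For the zero--one loss the bound tends to $1/2$ as $\nu/P\to\infty$. On this domain, $1/2$ is the error of tossing a coin to choose between labeling everything $1$ and rejecting everything. In particular, Theorem~\ref{thm:zhou}(b) cannot hold for all finite $\X$ with the stated budget, and Theorem~\ref{thm:two} gives the size that is needed.

\section{Related works}

\paragraph{Theory of OOD detection.}
\citet{fang22,fang24} proved the finite-input criterion for fully connected networks. \citet{zhou} transferred it to transformers through universal approximation theorems. \citet{garov} distinguish uniform from non-uniform learnability and prove impossibility results that do not restrict the hypothesis space. These works do not determine the required model size.

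\paragraph{Memorization by transformers.}
Lemma~\ref{lem:key} is a memorization result. For one block, \citet{ks24} and \citet{madden} use a feed-forward width at least linear in $n$. \citet{alcalde} interpolate vector targets on $n$ sequences with $\mathcal O(n)$ single-head blocks and $\mathcal O(\hat dn)$ weights. For one attention layer with $m_h=m_V$, \citet{dana} store $hm_V+\hat d$ associations with $\Theta(hm_V\hat d)$ attention weights, improving on \citet{mahdavi}. When $m_V\le\hat d\le h$, Lemma~\ref{lem:key} stores $\Omega(hm_V\hat d)$ labels at constant depth, even with $r=1$. We know of no earlier matching bounds in the depth and all five width parameters.

For inputs whose ratio of norm to separation is polynomial in $n$, narrow transformers of depth $\widetilde{\mathcal O}(\sqrt n)$ suffice at fixed sequence length \citep{kim,ks25}. On such inputs this can be smaller than $\Lambda$. Our upper bound assumes no separation, and our lower bound is for the worst input set. Bounds on the VC dimension \citep{ysl,dooley} concern the most favorable input set instead.

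\paragraph{Techniques taken from earlier work.}
Separating sequences by a Boltzmann mean is an idea of \citet{ks24}. Cutting ordered data into groups and then across the groups comes from \citet{huang} and \citet{yun19}. Our splitting of exponents follows the polynomial evaluation scheme of \citet{ps}. The boundary-point argument in Lemma~\ref{lem:sontag} is that of \citet{sontag}. Rejecting all unseen points of a finite set is the strategy of \citet{fang22}. The new ingredients are the storage of labels in all three kinds of matrices at the optimal rate, the construction in one coordinate, and the identification of $d^*$ as the width that can be used.

\section{Conclusion}

We have determined, up to constant factors and for every budget, the depth at which a transformer makes OOD detection learnable on all position-encoded sets of a given size. Below this depth, more ID data cannot remove the error. The constants have not been optimized, and the lower bound requires $n\ge12\kappa\tau$. The constructions use real weights of unrestricted size, as the hypothesis space allows. Bounded precision and training by gradient descent are not addressed.

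\appendix

\section{Proof of Lemma~\ref{lem:key}}\label{app:upper}

Fix a position-encoded set $\{\mathbf x_1,\dots,\mathbf x_n\}$ and labels $y_1,\dots,y_n\in\Y$. A \emph{state} is a list of $n$ matrices in $\R^{\hat d\times\tau}$, one for each input. It is \emph{reachable with $l$ blocks} if it is a limit of states produced by transformers of depth $l$ and budget $m$.

Every layer with fixed weights is continuous. Hence we may apply a layer to a reachable state, take a limit in its weights, and choose the next layer according to the limit state. The result is again reachable. We use this without further comment.

\begin{lemma}\label{lem:read}
Suppose that a state reachable with $l$ blocks has a coordinate whose sum over the tokens of input $i$ is $c_0+c_1y_i$, where $c_1\ne0$. Then the map $\mathbf x_i\mapsto y_i$ lies in $\cH^{(l,m)}$. Moreover, on any input set, every $\cH^{(l,m)}$ contains the constant maps.
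\end{lemma}

\begin{proof}
For some transformer, an affine function $\tilde y$ of this sum satisfies $|\tilde y-y_i|\le1/4$ on each input $i$. Take the logits
\[
f^k=2T_0(2k\tilde y-k^2)=2T_0\big(\tilde y^2-(k-\tilde y)^2\big),
\]
with $T_0=1$ for the maximum-value classifier. Then $f^{y_i}$ is at least $T_0$ and exceeds every other logit by at least $T_0$. If $y_i\le K$, both classifiers return $y_i$. If $y_i=K+1$, both return $K+1$ whatever the score is. A constant $\tilde y$ gives the constant maps.
\end{proof}

\subsection{Constructions in one coordinate}

Choose an affine function that is positive and injective on the finitely many tokens that occur, and let $F$ write it into the first coordinate. Input $i$ becomes a set $A_i$ of $\tau$ distinct positive numbers, and these sets are pairwise different. Put
\[
a_i=\max A_i,\qquad B_i(\beta)=\frac{\sum_{x\in A_i}xe^{\beta x}}{\sum_{x\in A_i}e^{\beta x}}=\frac{d}{d\beta}\log\sum_{x\in A_i}e^{\beta x}.
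\]
If $B_i\equiv B_j$, then $\sum_{A_i}e^{\beta x}\equiv\sum_{A_j}e^{\beta x}$, because both sums equal $\tau$ at $\beta=0$. Distinct exponentials are linearly independent, so $A_i=A_j$. Thus for $i\ne j$ the analytic function $B_i-B_j$ has only isolated zeros. Also $B_i(\beta)\to a_i$ as $\beta\to\infty$.

\begin{lemma}\label{lem:id}
For any budget, a state of the following form is reachable with two blocks that read and write only the first coordinate. In input $i$, one token has first coordinate $s_i>0$ and all others have first coordinate $0$. The numbers $s_1,\dots,s_n$ are distinct.
\end{lemma}

\begin{proof}
One head can map each token $x$ of input $i$ to $x+vB_i(\gamma x)$, for any $v,\gamma\in\R$. Choose $\gamma$ so that $B_i(\gamma a_i)\ne B_j(\gamma a_j)$ whenever $i\ne j$ and $a_i=a_j$. For small $v>0$, the tokens stay positive and keep their order within each input, and the new maxima $a_i'$ are distinct. This is the first block.

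In the second block, take $v=-(1-\eta)$ and let $\gamma\to\infty$. This subtracts $(1-\eta)a_i'$ from every token of input $i$. For small $\eta>0$ the largest token becomes $s_i=\eta a_i'$ and all others become negative. The feed-forward map $x\mapsto x+\relu(-x)$ sets the negative tokens to zero.
\end{proof}

\begin{lemma}\label{lem:scalar}
Let $\rho=\max\{r,h-1\}$. The map $\mathbf x_i\mapsto y_i$ lies in $\cH^{(3+\lceil n/\rho\rceil,\,m)}$.
\end{lemma}

\begin{proof}
Start from Lemma~\ref{lem:id}. We move the values $s_i$ to targets that are affine in $y_i$, treating $\rho$ values per block (possibly fewer in the last), and keep the zero tokens at zero. Lemma~\ref{lem:read} then applies.

\emph{Case $\rho=r$.} Use the targets $\eta y_i$, where $0<\eta(K+1)<\min_is_i$. Let $x_1<\dots<x_k$, with $k\le r$, be the largest untreated values. Choose $t_j<x_j$ above all current values smaller than $x_j$, including $0$. The map
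\[
x\mapsto x+\sum_{j\le k}c_j\relu(x-t_j)
\]
fixes all other current values. The equations that send each $x_j$ to its target are triangular in the $c_j$ with nonzero diagonal, so they have a solution.

\emph{Case $\rho=h-1$.} Fix $0<t<\min_is_i$. One block applies $x\mapsto x-(1-\eta)\relu(x-t)$. For small $\eta>0$ this leaves the nonzero values distinct and places them in $(t,1.4t)$. Use the targets $2t+y_i$.

Let $x_1<\dots<x_k$, with $k\le h-1$, be the smallest untreated values, and let $x_1^*,\dots,x_k^*$ be their targets. For $M>0$, let $p(\omega)=\sum_{a=0}^kv_a\omega^a$ be the polynomial with
\[
p(1)=0,\qquad p(e^{-x_j^2})=(\tau-1)e^{Mx_j^2}\,\frac{x_j^*-x_j}{x_j}\quad(1\le j\le k).
\]
The nodes do not depend on $M$, so $v_a=\mathcal O(e^{Mx_k^2})$ as $M\to\infty$. Use $k+1$ heads, where head $a$ has $v=v_a$ and $\gamma=-(M+a)$.

Consider an input whose nonzero token is $x$. Its zero tokens attend uniformly and receive $p(1)x/\tau=0$. The token $x$ receives
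\[
\sum_{a=0}^k\frac{v_a\,x\,e^{-(M+a)x^2}}{\tau-1+e^{-(M+a)x^2}}
=\frac{x\,e^{-Mx^2}p(e^{-x^2})}{\tau-1}+\mathcal O\big(e^{M(x_k^2-2x^2)}\big).
\]
The error tends to $0$ because $x_k^2<2t^2<2x^2$. At $x=x_j$ the main term equals $x_j^*-x_j$. Every other nonzero value, treated or not, exceeds $x_k$. There the main term is $\mathcal O(e^{M(x_k^2-x^2)})$ and tends to $0$. Letting $M\to\infty$ completes the step.
\end{proof}

\subsection{Computing with registers}

A state is in \emph{register form} if it has coordinates $(o,\iota,z)$ such that, in each input, one \emph{active} token equals $(1,1,z)$ and all other tokens, called \emph{idle}, equal $(1,0,0)$. The vector $z$ depends on the input, and its entries are called \emph{registers}. Any further coordinates are ignored.

If $\hat d\ge3$, a register form with $z=(s_i,0,\dots,0)$ is reachable with three blocks. The bias of $F$ gives $o=1$, Lemma~\ref{lem:id} gives the register $s$, and a third block writes $\iota=1-\relu(1-s/\min_is_i)$.

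Below, the letter $L$ with any decoration denotes an affine function of $z$, and $\mathbf v,\mathbf v_j$ denote fixed vectors in register space. A \emph{Relu gate} is a map $z\mapsto\relu(L(z))\mathbf v$. An \emph{exponential gate} is a map
\[
z\mapsto e^{q(z)}V(z),\qquad q=L'_0+\sum_{j=1}^{m_h-1}L'_jL''_j,\qquad V=\sum_{j=1}^{m_V}L_j\mathbf v_j .
\]

\begin{lemma}\label{lem:gates}
Given a reachable state in register form, add to $z$ a sum of at most $h$ exponential gates, and then a sum of at most $r$ Relu gates. The resulting register form is reachable with one more block.
\end{lemma}

\begin{proof}
For $L(z)=\mathbf a^\top z+b$, let $\tilde L=\mathbf a^\top z+b\iota$. This is a linear function of a token. It equals $L(z)$ on the active token and $0$ on idle tokens. So one hidden unit $\relu(\tilde L)$ implements a Relu gate.

For an exponential gate, use one head with
\[
\text{key }\big(\iota,\ \tilde L'_1,\dots,\tilde L'_{m_h-1}\big),\qquad
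\text{query }\big(\tilde L'_0-M(2o-\iota),\ \tilde L''_1,\dots,\tilde L''_{m_h-1}\big),
\]
and let $W_OW_V$ be the map $(\tau-1)e^M\sum_j\tilde L_j\mathbf v_j$. Idle tokens have key zero and value zero. The active key has score $q(z)-M$ against the active query, and score $-2M$ against an idle query. The active token and an idle token therefore receive
\[
\frac{(\tau-1)e^{q(z)}}{\tau-1+e^{q(z)-M}}\,V(z)\qquad\text{and}\qquad\frac{(\tau-1)e^{-M}}{\tau-1+e^{-2M}}\,V(z),
\]
respectively. As $M\to\infty$ these tend to $e^{q(z)}V(z)$ and $0$.
\end{proof}

If no gate in a list reads a register that the list writes, the list can be spread over consecutive blocks. Then $k$ exponential gates cost $\lceil k/h\rceil$ blocks, and $k$ Relu gates cost $\lceil k/r\rceil$ blocks. Every list below has this property.

If $L$ vanishes on none of the inputs, then for large $C$ we have on all of them
\begin{equation}\label{eq:switch}
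\one[L>0]\,L'\,\mathbf v=C\big(\relu(L+L'/C)-\relu(L)\big)\mathbf v .
\end{equation}
We call this map a \emph{switch}. It costs two Relu gates.

For an integer $1\le b\le d^*(l,m)$, define
\[
R_b=\min\{b,lr\},\qquad J_b=\lfloor b/R_b\rfloor .
\]
Then
\begin{equation}\label{eq:RJ}
b/2\le R_bJ_b\le b,\qquad J_b\le(h+1)^l,\qquad R_b(J_b-1)\le lhm_V .
\end{equation}
The last two inequalities are trivial if $J_b=1$. Otherwise $R_b=lr$, and they follow from $b\le r(h+1)^l$ and $b\le lr+lhm_V$.

\begin{lemma}\label{lem:table}
Let $\zeta=e^{cs}$ for a constant $c$. Let $z_{k,i}$, for $1\le k\le R_b$ and $0\le i<J_b$, be registers other than $s$. Each of the following operations takes at most $3l$ blocks and changes no other register.
\begin{enumerate}
\item[(a)] If $z_{k,i}=0$ for $i\ge1$, set $z_{k,i}=\zeta^iz_{k,0}$ for all $k$ and $i$.
\item[(b)] Replace each $z_{k,0}$ by $\sum_i\zeta^iz_{k,i}$. The registers with $i\ge1$ may change.
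\end{enumerate}
\end{lemma}

\begin{proof}
Let $I_t=(h+1)^t$. For (a), perform rounds $t=0,\dots,l-1$. Round $t$ adds $\zeta^{aI_t}z_{k,i}$ to $z_{k,i+aI_t}$, for all $k$, all $1\le a\le h$ and all $i<I_t$ with $i+aI_t<J_b$. Each index in $[I_t,I_{t+1})\cap[0,J_b)$ is written exactly once. Since $I_l\ge J_b$, the result is as claimed.

Suppose that round $t$ has $E_t$ assignments. Those with the same $a$ share the factor $e^{caI_ts}$, so one exponential gate performs up to $m_V$ of them. The round needs at most $h+E_t/m_V$ gates, and hence at most $2+E_t/(hm_V)$ blocks. By \eqref{eq:RJ}, $\sum_tE_t=R_b(J_b-1)\le lhm_V$. The total is at most $3l$ blocks.

For (b), perform the rounds in reverse order, and add $\zeta^{aI_t}z_{k,i+aI_t}$ to $z_{k,i}$ instead. After round $t$, the sum $\sum_{i<\min\{I_t,J_b\}}\zeta^iz_{k,i}$ equals the original full sum. The cost is the same.
\end{proof}

\subsection{Labels as a piecewise polynomial}\label{app:cells}

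Let $R,G,Q$ be positive integers with $RGQ\ge n$. The gates below are chosen from the list of pairs $(s_i,y_i)$ alone. We may append further distinct numbers with arbitrary labels, since gates that work for a longer list also work for the original one. So assume that the list has exactly $RGQ$ entries.

Sort the list by $s$. Cut it into $R$ consecutive \emph{groups}, and cut each group into $G$ consecutive \emph{cells} of $Q$ points. Cell $(k,j)$ is the $j$-th cell of group $k$. Choose $t_{k,j}$ below this cell and above all earlier cells. The indicator of group $k$ is
\begin{equation}\label{eq:psi}
\psi_k=\one[s>t_{k,1}]-\one[s>t_{k+1,1}],
\end{equation}
with the second term omitted for $k=R$. So $R$ switches write all the $\psi_k$.

Put $T_j=s-\sum_kt_{k,j}\psi_k$, a linear function of the registers $s$ and $\psi_k$. On cell $(k,j')$ it is positive if $j\le j'$ and negative otherwise. The indicator that a point lies in the $j$-th cell of its group is
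\begin{equation}\label{eq:psi2}
\psi'_j=\one[T_j>0]-\one[T_{j+1}>0],
\end{equation}
with the second term omitted for $j=G$. So $G$ switches write all the $\psi'_j$.

Let $\xi=e^s$. Let $p_{k,j}$ be the polynomial of degree less than $Q$ such that $p_{k,j}(\xi)$ equals the label at each point of cell $(k,j)$. Put $p_{k,0}=0$. By telescoping, the label of every point is
\begin{equation}\label{eq:tele}
\sum_{j=1}^G\one[T_j>0]\sum_{k=1}^R\psi_k\cdot(p_{k,j}-p_{k,j-1})(\xi).
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:key}]
Write $d^*=d^*(l,m)$. Suppose first that $d^*\le15$. Since $r\le\rho$ and $h\le2\rho$, we have $n\le15l(r+15h)\le465l\rho$. Lemma~\ref{lem:scalar} then needs at most $468l$ blocks.

Now let $d^*\ge16$. Put
\[
d=\lfloor d^*/4\rfloor,\qquad b=\min\big\{d,\ \max\{m_V,m_h-1\}\big\}.
\]
Then $3d+4\le\hat d$, so there is room for $o$, $\iota$ and $3d+2$ registers. Also $d^*\le5d$ and $\mu\le3\max\{m_V,m_h-1\}$, so $\min\{d^*,\mu\}\le5b$. Hence $n\le5ldr+25lhdb$, and
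\[
n\le10ldr\qquad\text{or}\qquad n\le50lhdb .
\]

In both cases take $R=R_d$ and $J=J_d$. The numbers $G$ and $Q$ are specified below. Use three blocks to reach register form. Use $2l$ blocks to write the $\psi_k$, which is possible because $R\le lr$. Then use Lemma~\ref{lem:table}(a) and $3l$ blocks to extend them to the table
\[
\varphi_{k,i}=\psi_k\xi^i\qquad(1\le k\le R,\ 0\le i<J).
\]
It remains to write the label into a register $y$ and apply Lemma~\ref{lem:read}.

\textbf{First, suppose that $n\le10ldr$.} Take $G=20lr$ and $Q=J$. By \eqref{eq:RJ}, $RGQ\ge10ldr\ge n$. Each inner sum in \eqref{eq:tele} is linear in $\varphi$. So $G$ switches write the label into $y$, in $40l$ blocks. The total depth is at most $48l$.

\textbf{Second, suppose that $n\le50lhdb$.} Take
\[
G=R_b,\qquad J'=J_b,\qquad A=200lh,\qquad Q=JJ'A .
\]
By \eqref{eq:RJ}, $RGQ\ge(d/2)(b/2)A\ge n$. Write the $\psi'_j$ in $2l$ blocks, using \eqref{eq:psi2} and $G\le lr$. Lemma~\ref{lem:table}(a) with $\zeta=\xi^J$ extends them in $3l$ blocks to the table
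\[
\chi_{j,i'}=\psi'_j\,\xi^{Ji'}\qquad(1\le j\le G,\ 0\le i'<J').
\]
At most $13l$ blocks have been used so far.

Every exponent below $Q$ is uniquely of the form $i+Ji'+JJ'a$ with $0\le i<J$, $0\le i'<J'$ and $0\le a<A$. Let $C_a$ be the matrix whose entry in row $(k,i)$ and column $(j,i')$ is the coefficient of $\xi^{i+Ji'+JJ'a}$ in $p_{k,j}$. It has $GJ'\le b$ columns. The label of every point is
\begin{equation}\label{eq:bil}
\sum_{k,j}\psi_k\psi'_j\,p_{k,j}(\xi)=\sum_{a<A}e^{aJJ's}\,\varphi^\top C_a\chi .
\end{equation}
By the definition of $b$, one of the following two cases applies.

\emph{Storage in the query--key matrices: $b\le m_h-1$.} The form $\varphi^\top C_a\chi$ is a sum of at most $m_h-1$ products of two linear functions, one for each column of $C_a$. So $2A$ exponential gates add
\[
\sum_{a<A}\frac1\eta\Big(e^{aJJ's+\eta\,\varphi^\top C_a\chi}-e^{aJJ's}\Big)
\]
to $y$, in $400l$ blocks. As $\eta\to0$ this tends to \eqref{eq:bil}.

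\emph{Storage in the value matrices: $b\le m_V$.} Take a vector $\omega=(\omega_{k,i})$ of $RJ$ new registers. Adding $e^{aJJ's}C_a\chi$ to $\omega$ is one exponential gate, since $C_a$ has at most $m_V$ columns. Doing so for all $a<A$ takes $200l$ blocks. Lemma~\ref{lem:table}(b) with $\zeta=\xi$ then gives $\omega_{k,0}=\sum_j\psi'_jp_{k,j}(\xi)$ in $3l$ blocks. Finally, $R$ switches add $\sum_k\one[\psi_k>1/2]\,\omega_{k,0}$ to $y$, in $2l$ blocks. This sum equals \eqref{eq:bil}.

In either case the depth is at most $413l$. The registers used are $s$, $y$, and at most $d$ for each of $\varphi$, $\chi$ and $\omega$.
\end{proof}

\section{Proof of Theorem~\ref{thm:floor}}\label{app:lower}

Here \emph{definable} means first-order definable, with real parameters, in $(\R,+,\cdot,<,\exp)$. We use two published facts.
\begin{itemize}
\item This structure is o-minimal: every definable subset of $\R$ is a finite union of points and intervals \citep{wilkie}.
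\item If a definable set $Z\subset\R^P\times\R^k$ has finite fibers over $\R^P$, then its projection to $\R^k$ has dimension at most $P$. A definable subset of $\R^k$ of dimension less than $k$ is nowhere dense \citep[Chapter~4]{vdd}.
\end{itemize}

\begin{lemma}[after \citet{sontag}]\label{lem:sontag}
Let $(S_\theta)_{\theta\in\R^P}$ be a definable family of subsets of $(0,1)$. For every $\nu$ there are numbers $0<a_1<b_1<\dots<a_\nu<b_\nu<1$ such that, for each $\theta$, at most $P$ indices $j$ satisfy $a_j\in S_\theta$ and $b_j\notin S_\theta$.
\end{lemma}

\begin{proof}
We may assume $\nu>P$. Each boundary $\partial S_\theta$ is finite. Hence $Z=\bigcup_\theta(\partial S_\theta)^{P+1}$ is nowhere dense in $\R^{P+1}$. The points of $\R^\nu$ with some $P+1$ coordinates forming an element of $Z$ make up a finite union of nowhere dense sets. So the open set of increasing tuples in $(0,1)^\nu$ contains a box $\prod_j[a_j,b_j]$, with $a_j<b_j$, that avoids this union.

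For each $\theta$, at most $P$ of the intervals $[a_j,b_j]$ then meet $\partial S_\theta$. An interval with $a_j\in S_\theta$ and $b_j\notin S_\theta$ must meet it.
\end{proof}

The hard inputs lie on the segment
\[
\mathbf x(s)=\one_{\hat d_0}\,(s,1,2,\dots,\tau-1)\in\R^{\hat d_0\times\tau},\qquad 0<s<1 .
\]
Any set of such inputs is position-encoded. They arise from points of the unit cube by adding $t-1$ to every entry of the $t$-th token.

\begin{lemma}\label{lem:count}
As the weights of a transformer of depth $l$ and budget $m$ vary, any $\kappa$ of its logits, viewed together as a function of $s$, stay within a definable family with $P=\kappa(41\,\cp(l,m)+\tau)$ real parameters.
\end{lemma}

\begin{proof}
Fix the weights. Let $U_0$ be the span of $W_0\one_{\hat d_0}$ and $\mathbf b_0$. Using the weights of block $t+1$, define
\[
U_{t+1}=U_t+\sum_{i=1}^hW_O^iW_V^iU_t+\mathrm{range}(W_2)+\R\mathbf b_2 .
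\]
A head applies $W_O^iW_V^i$ to a convex combination of tokens. By induction, for every $s$, all hidden tokens up to the end of block $t$ lie in $U_t$. Moreover,
\[
\dim U_{t+1}\le\dim U_t+h\min\{m_V,\dim U_t\}+r+1 .
\]
The first entry of the minimum gives $\dim U_l\le2+l(u+1)\le3lu$. The second gives
\[
\dim U_{t+1}+r+1\le(h+1)(\dim U_t+r+1),
\]
so $\dim U_l\le(r+3)(h+1)^l\le4r(h+1)^l$. Also $\dim U_l\le\hat d$. Thus $\dim U_l\le\Delta:=4d^*$.

Let the columns of $\Pi$ be an orthonormal basis of $U_l$. Multiply all matrices $W_K^i,W_Q^i,W_V^i,W_1,W_{3,k}$ on the right by $\Pi$. Multiply $W_0,\mathbf b_0,W_O^i,W_2,\mathbf b_2$ on the left by $\Pi^\top$. Each hidden state $\mathbf h$ on the segment becomes $\Pi^\top\mathbf h$, and the logits are unchanged because $\Pi\Pi^\top\mathbf h=\mathbf h$. After padding with zeros, the embedding dimension is $\Delta$.

A head depends only on the $\Delta\times\Delta$ matrices $W_O^iW_V^i$ and $(W_K^i)^\top W_Q^i$. These can be factored with inner dimensions $\min\{\Delta,m_V\}$ and $\min\{\Delta,m_h\}$. So a head needs at most $4\Delta\min\{\Delta,\mu\}\le64d^*\min\{d^*,\mu\}$ parameters. A feed-forward layer needs at most $4\Delta r=16d^*r$. The $l$ blocks therefore need at most $64\,\cp(l,m)$.

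On the segment, the input layer needs $2\Delta\le8\,\cp(l,m)$ parameters. Each logit needs $\Delta+\tau+1\le5\,\cp(l,m)+\tau$. Since $\kappa\ge2$, the total is at most $P$. The reduced architecture does not depend on the original weights. It is built from field operations, $\exp$ and $\relu$, so it is definable.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:floor}]
To a transformer computing $g$, associate a set $S\subset(0,1)$ as follows. For the score-based classifier, let $S=\{s:g(\mathbf x(s))=1\}$. For the maximum-value classifier, let $S$ be the set of $s$ at which $f^1\ge f^{K+1}$. In both cases $S$ depends on $\kappa$ logits. It contains every $s$ with $g(\mathbf x(s))=1$ and no $s$ with $g(\mathbf x(s))=K+1$.

By Lemma~\ref{lem:count}, these sets belong to a definable family with $P$ parameters. Take $a_j,b_j$ from Lemma~\ref{lem:sontag}, and let $\X$ consist of all $\mathbf x(a_j)$ and $\mathbf x(b_j)$. Let the ID distribution be uniform on the $\mathbf x(a_j)$ with label $1$. Let the OOD distribution be uniform on the $\mathbf x(b_j)$.

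Every $g\in\cH^{(l,m)}$ errs on at least one point in at least $\nu-P$ of the pairs. Hence
\[
\cL^0_D(g)+\cL^1_D(g)\ge\ell_{\min}(1-P/\nu).
\]
The constant maps $1$ and $K+1$ show that $\inf_g\cL_D^0(g)=\inf_g\cL_D^1(g)=0$. Put $g=\mathbf A(S)$, where $S$ now denotes the sample, and take expectations. The larger of the two expected risks is at least half of their sum.
\end{proof}

\section{Proof and remarks of Theorems~\ref{thm:main} and~\ref{thm:two}}

\begin{lemma}\label{lem:arith}
(a) If $l\ge\Lambda(n,m)$, then $\cp(l,m)\ge n$. (b) If $n\le C\,\cp(l,m)$ with $C\ge1$, then $\Lambda(n,m)\le10Cl$.
\end{lemma}

\begin{proof}
(a) If $d^*=\hat d$, the capacity is $lW$. If $d^*=lu\ge\mu$, it is $l^2u(r+h\mu)$. If $d^*=lu<\mu$, it is at least $l^3hu^2$. If $d^*=r(h+1)^l$, it is at least $r^2(h+1)^l$. In each case, the corresponding term of \eqref{eq:Lambda} shows that this is at least $n$.

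(b) The expression for the capacity is increasing in $d^*$, and $r\le u$. So $\cp(l,m)$ is at most each of
\[
lW,\qquad l^2u(r+h\mu),\qquad 2l^3hu^2,\qquad lr^2(h+1)^{2l+1}\le r^2(h+1)^{4l}.
\]
Hence $\Lambda(n,m)\le1+Cl+C^{1/2}l+(2C)^{1/3}l+4l+\log_2C\le10Cl$.
\end{proof}

\begin{lemma}\label{lem:erm}
If $|\X|\le n$ and $\mathcal G$ contains every map $\X\to\Y$, then \eqref{eq:learn} holds for some algorithm with $\epsilon(N)=2\ell_{\max}\sqrt{(K+1)n/N}$.
\end{lemma}

\begin{proof}
Let $\pi_{\mathbf x}$ be the ID probability of $\mathbf x$. Put $c_{\mathbf x}(k)=\mathbb E\big[\one[X_I=\mathbf x]\,\ell(k,Y_I)\big]$, and let $\hat c_{\mathbf x}(k)$ be its empirical version. At each $\mathbf x$, the algorithm returns a label $k\in\Y$ that minimizes $\hat c_{\mathbf x}(k)$. At an unseen point all labels are minimizers, and it returns $K+1$.

Points of the OOD support are almost surely unseen, so $\cL^1_D(\mathbf A(S))=0$. Since $\inf\cL^\alpha_D\ge(1-\alpha)\inf\cL^0_D$, the excess $\alpha$-risk is at most the excess ID risk. The latter is at most $2\sum_{\mathbf x}\max_k|\hat c_{\mathbf x}(k)-c_{\mathbf x}(k)|$. Each $\hat c_{\mathbf x}(k)$ is unbiased and has variance at most $\ell_{\max}^2\pi_{\mathbf x}/N$. Therefore
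\[
\mathbb E\max_k|\hat c_{\mathbf x}(k)-c_{\mathbf x}(k)|\le\ell_{\max}\sqrt{(K+1)\pi_{\mathbf x}/N}.
\]
The claim follows from $\sum_{\mathbf x}\sqrt{\pi_{\mathbf x}}\le\sqrt n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\textbf{First, sufficiency.} Let $l_0=\lceil\Lambda(n,m)\rceil\le2\Lambda(n,m)$. Lemma~\ref{lem:arith}(a) gives $\cp(l_0,m)\ge n$. Since $l\ge468l_0$, Lemmas~\ref{lem:key} and~\ref{lem:erm} prove (i).

\textbf{Second, necessity of the depth.} Under the assumptions of (ii), $\Lambda(n,m)>4920\kappa l$. Lemma~\ref{lem:arith}(b) with $C=492\kappa$ then shows that
\begin{equation}\label{eq:fail}
n\ge492\,\kappa\,\cp(l,m)\qquad\text{and}\qquad n\ge12\kappa\tau .
\end{equation}
Whenever \eqref{eq:fail} holds, we have $P\le n/6$ and $\nu=\lfloor n/2\rfloor\ge n/3$. Theorem~\ref{thm:floor} then gives $\epsilon(N)\ge\ell_{\min}/4$ for all $N$.

\textbf{Third, necessity of finiteness.} Let $\X$ be infinite, and suppose that \eqref{eq:learn} holds at sample size $N$. Put $\eta=\epsilon(N)/\ell_{\min}$ and take $Z\subset\X$ of size $\nu\ge2$. All ID labels below are $1$. The constant maps make the infima at $\alpha=0$ and $\alpha=1$ equal to zero.

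Take the ID distribution uniform on $Z\setminus\{\mathbf x\}$ and the OOD distribution concentrated at $\mathbf x\in Z$. The case $\alpha=1$ shows that $\mathbf A(S)$ rejects $\mathbf x$ with probability at least $1-\eta$.

Now take the ID distribution uniform on $Z$, with the OOD distribution concentrated at a point outside $Z$. Conditioned on missing $\mathbf x$, the sample has the previous law. So each $\mathbf x\in Z$ is rejected with probability at least $(1-1/\nu)^N(1-\eta)$. The case $\alpha=0$ gives $(1-1/\nu)^N(1-\eta)\le\eta$. Letting $\nu\to\infty$ yields $\epsilon(N)\ge\ell_{\min}/2$ for every $N$, which proves (iii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:two}]
By Lemma~\ref{lem:erm}, it suffices to realize any labeling with two blocks. We use the notation of Appendix~\ref{app:upper}. The input layer writes $o=1$ and the scalar $x\in A_i$ into each token. Choose $\beta$ so that the positive numbers $s_i=B_i(\beta)$ are distinct, and form the cells of Section~\ref{app:cells} from these numbers.

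In the first block, two heads have key $x$, value $x$, and queries $\beta o$ and $Mo$. As $M\to\infty$, they write $s_i$ and $a_i$ into two auxiliary coordinates of every token of input $i$. For an affine function $L$ and large $C$, the hidden unit
\[
\relu\big(L(s_i)+C(x-a_i)\big)
\]
equals $\relu(L(s_i))$ on the token with $x=a_i$ and $0$ on all others. Two such units write $\iota$ and the register $s$. By \eqref{eq:switch} and \eqref{eq:psi}, $2R$ more write the registers $\psi_k$. The state is now in register form.

In the second block, apply Lemma~\ref{lem:gates}. The vector of the $G$ inner sums in \eqref{eq:tele} has the form $\sum_{a<Q}e^{as}C_a\psi$, with matrices $C_a\in\R^{G\times R}$. Since $R\le m_V$, this is a sum of $Q$ exponential gates, which write it into $G$ new registers. Then $G$ switches write \eqref{eq:tele} into $y$, and Lemma~\ref{lem:read} applies. The coordinates used are $o,x,\iota,s,y$, the two auxiliary ones, and $R+G$ others.

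For $m=(w,w,w,w,w)$, take $R=G=Q=\lceil n^{1/3}\rceil$. Then $w=2R+7$ suffices. Conversely $\cp(2,m)\le4w^3$, so learnability fails by \eqref{eq:fail} unless $w=\Omega(n^{1/3})$.

For $m=(K+1)\cdot(2w,1,1,w,2w)$, take $Q=1$ and $R=G=\lceil\sqrt n\,\rceil$. Then $w=R+2$ suffices. Conversely $\cp(2,m)\le16(K+1)^3w^2$, so learnability fails by \eqref{eq:fail} unless $w=\Omega(\sqrt n)$.
\end{proof}

\begin{remark}\label{rem:pos}
Without position encoding, finiteness of $\X$ does not imply learnability, even for the whole space $\cH$ with the maximum-value classifier. Let $\tau=4$, take two tokens $a\ne b$, and let $\X=\{abab,\,baba,\,abba,\,baab\}$. Blocks are permutation equivariant, so $a$ has the same final hidden state in all four inputs, and so does $b$. The logits therefore satisfy
\[
f(abab)+f(baba)=f(abba)+f(baab).
\]
Hence $f^1-f^{K+1}$ cannot be nonnegative on the first two inputs and negative on the last two. Take the uniform distribution on the first two as ID, with label $1$, and the uniform distribution on the last two as OOD. Every $g\in\cH$ has $\cL^0_D(g)+\cL^1_D(g)\ge\ell_{\min}/2$, while both infima are zero.
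\end{remark}

\end{document}
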